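# Limits of Without-Replacement Sampling on High-Dimensional Convex Finite Sums: Lower Bounds for Methods with One Gradient per Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid stochastic gradient descent (HSGD) has been analyzed on the premise that one pass of without-replacement sampling (WoRS) is as good as with-replacement sampling (WRS) whenever gradient deviations are bounded. We show that this fails for every randomized algorithm that queries each of the $n$ components at most once, whatever its order, memory and running time. Our lower bounds concern high dimension, and they allow the smoothness constants of individual components to grow polynomially in $n$.

For convex Lipschitz components, every such algorithm has error $\Omega(n^{-3/8})$, whereas $n$ steps of WRS give $O(n^{-1/2})$. The best upper bound we have for this class is $O(n^{-1/3})$. When only the average is convex, we determine the optimal rates. The rate is $\Theta(n^{-1/3})$ for Lipschitz components. It is $\Theta(n^{-2(1+\nu)/(3+\nu)})$ for bounded gradient deviations and a smooth, strongly convex average with a $\nu$-Hölder Hessian, $0\le\nu\le1$. In the latter class, WoRS attains the WRS rate $1/n$ exactly when $\nu=1$, and for $\nu=0$ it needs $\Theta(\log n)$ passes to do so.

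## 1 Introduction

This paper studies the finite-sum problem

$$\min_{x\in\mathcal X} f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where $f$ and $\mathcal X\subseteq\mathbb R^d$ are convex. HSGD [1, 2] takes the projected steps

$$x^{k+1}=\Pi_{\mathcal X}(x^k-\eta g^k),\qquad g^k=\frac1{s_k}\sum_{i\in\mathcal S_k}\nabla f_i(x^k),$$

with a constant step size $\eta$ and mini-batches $\mathcal S_k$ of growing size $s_k$. Under WoRS the mini-batches are disjoint.

**Motivation.** Zhou, Yuan and Feng [1] analyze HSGD within a single pass of WoRS. They state that accuracy $\epsilon$ takes $O(1/\epsilon)$ samples if $f$ is strongly convex, and $O(1/\epsilon^3)$ samples if $f$ is convex. They do not require convex components. They assume smooth components, but their arguments use only the smoothness of $f$ and a bound on $\|\nabla f_i-\nabla f\|$. Under these two hypotheses, WRS needs $O(1/\epsilon)$ and $O(1/\epsilon^2)$ samples. Three questions follow.

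First, the cubic bound looks loose. Can a better single-pass method work with only $n\approx\epsilon^{-2}$ components?

Second, the key lemma of [1] bounds the error of $g^k$ as though $x^k$ were independent of the earlier batches. In high dimension, an iterate can identify the samples that produced it, and those are exactly the samples that WoRS will not draw again. Can an algorithm avoid this effect?

Third, if it cannot, does convexity of each component remove the effect?

**Summary of contributions.** We answer all three questions negatively, for guarantees that do not depend on the dimension or on the smoothness of the components. Table 1 lists the rates.

*Table 1: Worst-case expected objective gap. A WoRS algorithm may query each component once. All parameters except $n$, the dimension and the component smoothness are fixed.*

| Problem class | SGD, $n$ draws by WRS | WoRS lower bound | WoRS upper bound |
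|---|---|---|---|
| $f$ smooth and strongly convex, $\nu$-Hölder Hessian, bounded deviations | $O(n^{-1})$ | $\Omega\big(n^{-\frac{2(1+\nu)}{3+\nu}}\big)$ | $O\big(n^{-\frac{2(1+\nu)}{3+\nu}}\big)$ |
| $f$ convex, each $f_i$ Lipschitz | $O(n^{-1/2})$ | $\Omega(n^{-1/3})$ | $O(n^{-1/3})$ |
| each $f_i$ convex and Lipschitz | $O(n^{-1/2})$ | $\Omega(n^{-3/8})$ | $O(n^{-1/3})$ |

The first row holds for any fixed condition number of $f$ greater than one. It implies that the key lemma of [1] is false as stated. The optimal method averages many short runs of HSGD.

The second row shows that the requirement $n\gtrsim\epsilon^{-3}$, which is implicit in the single-pass bound of [1], is necessary under the hypotheses used in its proof.

The third row separates WoRS from WRS in the classical setting of stochastic convex optimization. We do not determine the exact exponent in this row.

**Related work.** Shamir [3] proved that one pass of WoRS achieves $O(n^{-1/2})$ for Lipschitz losses of linear predictors. Nagaraj et al. [4] and Liu [5] obtained this rate for convex components with a fixed smoothness constant. Sherman et al. [6] identified the conditional bias of WoRS for smooth non-convex components and controlled it by stability. Li [7] gave upper bounds for reshuffling when the average has a Hölder Hessian and the components have a fixed smoothness constant.

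The closest negative result is that of Koren et al. [8]. On convex Lipschitz components, a full pass of constant-step SGD can have error $\Omega(n^{-1/4})$. That bound concerns one algorithm, and stopping early already beats it (Theorem 4). The shuffling lower bounds of [9, 10] are also specific to SGD. A recent survey [11] notes that none of the lower bounds it collects covers all algorithms with shuffled access. We know of no published bound that separates all WoRS methods from WRS on convex problems.

Our proofs build on several known ideas:

- Nemirovski's maximum of affine functions [12].
- Random rotations as a way to handle arbitrary algorithms [13, 14].
- The fingerprinting principle that an accurate estimate of a mean exposes many of its samples [15, 16].
- Encoding past samples in the iterate, as done for specific algorithms in [8, 17].
- One-shot averaging [18].

Our constructions use these ideas to place the decisive part of the objective on components that the algorithm has already used.

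## 2 Preliminaries

Norms are Euclidean or operator norms. We write $x^*$ for a minimizer of (1) and $f^*=f(x^*)$. A function is $L$-smooth if its gradient is $L$-Lipschitz. It is $\rho$-strongly convex if it remains convex after subtracting $\frac\rho2\|x\|^2$. All components are continuously differentiable.

**Assumption 1** (Bounded deviation). $\|\nabla f_i(x)-\nabla f(x)\|\le G$ for all $i$ and all $x\in\mathcal X$.

**Definition 1** (WoRS algorithm). A query $(i,x)\in[n]\times\mathcal X$ returns $(f_i(x),\nabla f_i(x))$. A *single-pass algorithm* makes queries with distinct indices and then outputs $\hat x\in\mathcal X$. The indices, the points and the output are arbitrary measurable functions of earlier answers and a random seed. A *$K$-pass algorithm* makes $K$ consecutive groups of queries, with distinct indices within each group.

This covers HSGD with any schedule, momentum, adaptive steps, gradient tables and adaptively chosen orders. It excludes methods such as SVRG that evaluate a component twice in one pass.

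In lower bounds we may assume that each pass has exactly $n$ queries. We also fix the seed and draw the instance at random. Averaging then gives a fixed hard instance for each randomized algorithm.

**Definition 2** (Strongly convex class). Fix $L>\rho>0$, $G,H,D>0$ and $\nu\in[0,1]$. The class $\mathcal F_\nu$ consists of the problems with $\mathcal X=\mathbb R^d$, for any $d$, such that:

- Assumption 1 holds;
- $f$ is $\rho$-strongly convex and $L$-smooth, and $\|x^*\|\le D$;
- if $\nu>0$, then $\|\nabla^2f(x)-\nabla^2f(y)\|\le H\|x-y\|^\nu$ for all $x,y$.

For $\mathcal F_\nu$, constants and the phrase "large $n$" depend only on $(\rho,L,G,H,D,\nu)$. Elsewhere they are absolute.

## 3 General Analysis for WoRS Algorithms

### 3.1 Two key lemmas

The first lemma says that a random rotation confines any algorithm to the span of what it has observed. It is a variant of the arguments in [13, 14].

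**Lemma 1.** *Let $U\in\mathbb R^{d\times m}$ have uniformly random orthonormal columns, and let $f_i(x)=\Phi_i(\|x\|^2,U^\top x)$ for fixed $C^1$ functions $\Phi_i$. Let $(i_q,x_q)_{q\le n}$ be the queries of a single-pass algorithm and let $x_{n+1}$ be its output. Put*

$$v_q=U^\top x_q,\qquad g_q=\nabla_v\Phi_{i_q}(\|x_q\|^2,v_q).$$

*If $\delta,p\in(0,1)$ and $d\ge 2n+4m(n+1)/(p\delta^2)$, then with probability at least $1-p$,*

$$\operatorname{dist}\big(v_q,\operatorname{span}\{g_1,\dots,g_{q-1}\}\big)\le\delta\|x_q\|\qquad\text{for all }q\le n+1.$$

The second lemma is an elementary replacement for Lemma 1 of [1].

**Lemma 2.** *Suppose Assumption 1 holds, and let $b_k=\sum_{j<k}s_j$. Conditionally on the earlier batches, the WoRS gradient of HSGD satisfies*

$$\|\mathbb E g^k-\nabla f(x^k)\|\le\frac{Gb_k}{n-b_k},\qquad \mathbb E\|g^k-\mathbb Eg^k\|^2\le\frac{G^2}{s_k}.$$

Both lemmas are proved in Appendix A. The remaining results of this section are proved in Appendix B.

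### 3.2 Strongly convex functions

**Theorem 1.** *For large $n$ and every single-pass algorithm, there is a problem in $\mathcal F_\nu$ on which*

$$\mathbb E[f(\hat x)-f^*]\ge c\,n^{-\frac{2(1+\nu)}{3+\nu}}.$$

*Its dimension and the smoothness constants of its components are polynomial in $n$.*

The construction perturbs a quadratic inside a ball of radius about $r$. The Hölder condition allows this to move the minimizer by about $r^{1+\nu}$. To find the ball, an algorithm must combine about $r^{-2}$ gradients, and its query point then reveals which ones it used. We assign the whole perturbation to those used components. Assumption 1 permits this when $r^{1+\nu}\lesssim r^{-2}/n$, which gives the exponent.

The following method attains the bound.

> **Algorithm 1: Averaged short runs of HSGD**
>
> 1. Set $\zeta=1-\rho/(2L)$ and $s_k=\lceil\zeta^{-k}\rceil$. Let $T$ be the largest integer with $\zeta^{-T}\le n^{2/(3+\nu)}$, and let $b=\sum_{k<T}s_k$.
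> 2. Take $R=\lfloor n/b\rfloor$ disjoint blocks of length $b$ from a uniformly random permutation.
> 3. On each block separately, run $T$ iterations of HSGD from $0$ with step size $1/L$.
> 4. Output the average of the $R$ final iterates.

**Theorem 2.** *For large $n$ and every problem in $\mathcal F_\nu$, Algorithm 1 satisfies*

$$\mathbb E[f(\hat x)-f^*]\le C\,n^{-\frac{2(1+\nu)}{3+\nu}}.$$

The optimal rate therefore ranges from $n^{-2/3}$ at $\nu=0$ to $n^{-1}$ at $\nu=1$. In contrast, $n$ draws by WRS give $O(1/n)$ for every $\nu$.

**Corollary 1.** *The inequality $\mathbb E\|g^k-\nabla f(x^k)\|^2\le 24G^2/s_k$ of [1, Lemma 1] fails for some problems with smooth components that satisfy Assumption 1. It also fails with any other absolute constant in place of $24$.*

Without continuity of the Hessian, further passes help only slowly.

**Theorem 3.** *There are $0<c_1<c_2<1$ and $C>0$ such that, for large $n$ and all $K\ge1$, the minimax expected gap of $K$-pass algorithms on $\mathcal F_0$ lies between $c_1^Kn^{-2/3}$ and $Cc_2^Kn^{-2/3}$. In particular, error $O(1/n)$ requires $\Theta(\log n)$ passes.*

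### 3.3 Non-strongly convex functions

**Theorem 4.** *Let $\mathcal X$ be the ball of radius $D$ about the origin. Consider problems of arbitrary dimension in which $f$ is convex and every $f_i$ is $G$-Lipschitz on $\mathcal X$. For large $n$, the minimax expected gap of single-pass algorithms is*

$$\Theta(GD\,n^{-1/3}).$$

*The lower bound holds even if $f$ is $O(Gn^{-1/3}/D)$-smooth and each component is $n^{O(1)}G/D$-smooth.*

Accuracy $\epsilon$ thus requires a data set of size $n\gtrsim(GD/\epsilon)^3$. The optimal method reads only $O((GD/\epsilon)^2)$ components. The remaining ones serve to keep the used fraction small.

## 4 Analysis for Convex Components

The instances of Section 3 have non-convex components. We now show that a polynomial separation persists when every component is convex.

**Theorem 5.** *Let $\mathcal X$ be the ball of radius $D$ about the origin. For large $n$ and every single-pass algorithm, there are convex, $G$-Lipschitz, $(n^{10}G/D)$-smooth functions $f_1,\dots,f_n$, in dimension $d=e^{O(n\log n)}$, such that*

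$$\mathbb E[f(\hat x)-f^*]\ge c\,GD\,n^{-3/8}.$$

The instance has $J\approx n^{3/4}$ useful directions, which must be discovered in order. A gradient that reveals the $t$-th direction also contains a private coordinate naming at least $t$ used components. Each component penalizes the coordinates that name it, so the algorithm never observes a penalty.

Averaging gradients shrinks the private coordinates, but only $n$ gradients are available. The remaining penalty has order $(J/n)^{3/2}$, which outweighs the gain of $J^{-1/2}$ from the useful directions. Appendix C gives the proof.

**Corollary 2.** *Let $G,\rho>0$ and let $n$ be large. On a ball of radius $\Theta(G/(\rho n^{3/8}))$ in sufficiently high dimension, every single-pass algorithm has expected gap $\Omega(G^2/(\rho n^{3/4}))$ on some problem with $2G$-Lipschitz, $\rho$-strongly convex components.*

Theorem 5 shows that the guarantee of [3] for linear predictors does not extend to general convex Lipschitz losses, for any single-pass algorithm. Some growth of the component smoothness with $n$ is necessary for this conclusion, by [4, 5].

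## 5 Conclusion

In high dimension, and without a fixed bound on component smoothness, never reusing a sample has a polynomial cost on convex finite sums. We determined this cost when only the average is convex, and showed that a Lipschitz Hessian removes it in the strongly convex case. For convex components, the optimal exponent lies in $[1/3,3/8]$, and its value remains open.

## A Proofs of the Key Lemmas

### A.1 Proof of Lemma 1

Give the algorithm $(v_q,Ug_q)$ as its answer. The true answer can be computed from this pair and $x_q$. Let

$$W_q=\operatorname{span}\{x_j,Ug_j:j\le q\}.$$

Let $a_q$ be the normalized component of $x_q$ orthogonal to $W_{q-1}$, with $a_q=0$ if this component vanishes. The nonzero $a_q$ are orthonormal.

If an orthogonal map $O$ fixes $W_{q-1}$ pointwise, then $U$ and $OU$ produce the same first $q-1$ answers. The conditional law of $U$ given these answers is therefore invariant under all such $O$. Averaging over $O$ replaces a nonzero $a_q$ by a uniform unit vector in $W_{q-1}^\perp$. Hence

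$$\mathbb E\|U^\top a_q\|^2\le \frac m{d-2n}.$$

By Markov's inequality, $\sum_{q\le n+1}\|U^\top a_q\|^2\le\delta^2/4$ with probability at least $1-p$. On this event, $\|U^\top a\|\le\delta\|a\|/2$ for every $a$ in the span of the $a_q$.

By induction, $x_q=U\bar v+a$ with $\bar v\in\operatorname{span}\{g_j:j<q\}$ and $a\in\operatorname{span}\{a_j:j\le q\}$. Then

$$\|x_q\|\ge\|(I-UU^\top)a\|\ge\|a\|/2.$$

Thus $\|v_q-\bar v\|=\|U^\top a\|\le\delta\|x_q\|$. ∎

### A.2 Proof of Lemma 2

Condition on the earlier batches, which fixes $x^k$. The vectors $\nabla f_i(x^k)-\nabla f(x^k)$ have norm at most $G$ and sum to zero. Their sum over the $n-b_k$ unused indices therefore has norm at most $Gb_k$. This gives the first bound.

A single draw has variance at most $G^2$. A mean of $s_k$ draws without replacement has variance at most that of a mean of $s_k$ independent draws. This gives the second bound. ∎

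## B Proofs of Results in Section 3

### B.1 The hard instance

Fix a $C^\infty$ function $\psi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,\frac14]$ and $0$ on $[\frac12,\infty)$. Let $A_0\le1/8$ be a small absolute constant. Take $M\ge1$ and $A$ with

$$64M^2\le n,\qquad 1/n\le A\le A_0,\qquad nA\le M^3.\tag{2}$$

Let $u,w,\xi_1,\dots,\xi_n$ be the columns of the random matrix $U$ in Lemma 1. Define

$$\tau_i(x)=1-\psi\Big(\frac{4n\langle\xi_i,x\rangle}{M}\Big),\qquad S=\sum_{i=1}^n\tau_i,\qquad \phi_i=\Big(1-\psi\Big(\frac{4S}{M^2}\Big)\Big)\Big(1-\frac{n\tau_i}{S}\Big),$$

where $\phi_i=0$ whenever $S\le M^2/16$. The $\phi_i$ are smooth and sum to zero.

With $\chi(x)=\psi(\|x-u\|)$ and $s(t)=t\,\psi(n^4|t|)$, set

$$F_i(x)=\tfrac12\|x\|^2-\langle u+M\xi_i,x\rangle-A\chi(x)\Big[\langle w,x\rangle-\phi_i(x)\,s(\langle w,x\rangle)\Big].\tag{3}$$

The average of these functions is

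$$F(x)=\tfrac12\|x\|^2-\langle\mu,x\rangle-A\chi(x)\langle w,x\rangle,\qquad \mu=u+\frac Mn\sum_i\xi_i.$$

**Lemma 3.** *There are absolute constants $C_0,C_1$ such that the following hold for large $n$.*

(a) *$\|\nabla^2F-I\|\le C_0A$, and $\nabla^2F$ is $\nu$-Hölder with constant $C_0A$ for every $\nu\in(0,1]$. The minimizer of $F$ is $o=\mu+Aw$.*

(b) *$\|\nabla F_i-\nabla F\|\le C_1M$ everywhere, and each $F_i$ is $n^{O(1)}$-smooth.*

(c) *If $d\ge n^{C}/p$ for a suitable absolute $C$, then with probability at least $1-p$, all queries and the output of a single-pass algorithm are at distance at least $A/2$ from $o$.*

*Proof.* (a) The second and third derivatives of $\chi(x)\langle w,x\rangle$ are bounded by absolute constants. This gives both estimates. We choose $A_0$ so that $C_0A_0\le1/2$, which makes $F$ strongly convex.

By (2), $\|o-u\|^2=M^2/n+A^2\le1/32$. Hence $\chi=1$ near $o$, and $\nabla F(o)=0$.

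(b) We have $\|\nabla\tau_i\|=O(n)$ and $\|\nabla S\|=O(n^{3/2})$. It follows that

$$|\phi_i|\le16n/M^2,\qquad \|\nabla\phi_i\|=O(n^3).$$

Also $|s|\le n^{-4}$ and $|s'|=O(1)$. Therefore

$$\|\nabla F_i-\nabla F\|\le M+O(An/M^2)+O(A)=O(M),$$

using (2). One more differentiation gives a polynomial bound on $\nabla^2F_i$.

(c) Each $F_i$ is a function of $\|x\|^2$ and $U^\top x$. Work on the event of Lemma 1 with $\delta=n^{-5}$. We show by induction that the last term of (3) vanishes near every query, so that

$$g_q=-U^\top(u+M\xi_{i_q}).$$

Consider the next query $(i,x)$. If $\|x-u\|>1/2$, then $\chi$ vanishes near $x$.

Otherwise $\|x\|\le3/2$. The vectors $w$, $\xi_i$ and $Mu-\sum_j\xi_j$ are orthogonal to every earlier vector $u+M\xi_{i_q}$. Lemma 1 gives

$$|\langle w,x\rangle|\le2\delta,\qquad|\langle\xi_i,x\rangle|\le2\delta,\qquad \sum_j\langle\xi_j,x\rangle\ge M\langle u,x\rangle-2\delta\sqrt{2n}\ge\frac{3M}8.$$

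Let $B=\{j:\langle\xi_j,x\rangle\ge M/(8n)\}$. The indices in $B$ contribute at least $M/4$ to the last sum. On the other hand,

$$\sum_j\langle\xi_j,x\rangle^2\le\|x-u\|^2\le\tfrac14.$$

By Cauchy–Schwarz, $S(x)\ge|B|\ge M^2/4$.

Thus, near $x$, we have $S>M^2/8$ and $\tau_i=0$, so $\phi_i=1$. Also $s(\langle w,\cdot\rangle)=\langle w,\cdot\rangle$ there. The bracket in (3) vanishes, which completes the induction.

Every query and the output therefore satisfy $\|x-u\|>1/2$ or $|\langle w,x\rangle|\le2\delta$. In the first case $\|x-o\|\ge1/4$. In the second, $\|x-o\|\ge A-2\delta$. Both bounds are at least $A/2$. ∎

### B.2 Proof of Theorem 1

Put $\bar\rho=(L+\rho)/2$ and $\varsigma=(L-\rho)/(L+\rho)$. For a small constant $a>0$, choose

$$M=n^{1/(3+\nu)},\qquad A=aM^{-\nu},\qquad r=\frac G{2C_1\bar\rho M},\qquad f_i(x)=\bar\rho r^2F_i(x/r).$$

Conditions (2) hold for large $n$. Take $a$ small enough that

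$$C_0A\le\varsigma\qquad\text{and}\qquad\bar\rho C_0Ar^{-\nu}\le H.$$

This choice is independent of $n$, because $rM$ is constant.

By Lemma 3, $\rho I\preceq\nabla^2f\preceq LI$, the Hölder condition holds, and the gradient deviations are at most $G/2$. Also $\|x^*\|\le2r\le D$ for large $n$. So the problem belongs to $\mathcal F_\nu$.

Lemma 3(c) with $p=1/2$ now gives

$$\mathbb E[f(\hat x)-f^*]\ge\frac12\cdot\frac\rho2\Big(\frac{rA}2\Big)^2=\Omega(M^{-2-2\nu}).\qquad∎$$

### B.3 Proofs of Theorem 2 and Corollary 1

Write $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$. We have $b\asymp\zeta^{-T}\asymp n^{2/(3+\nu)}$, and $b\le n/2$ for large $n$.

*One run.* Marginally, each block is a uniformly random ordered sample. Let $e_k=x^k-x^*$. An exact gradient step contracts the distance to $x^*$ by the factor $1-\rho/L$. By Lemma 2,

$$\|e_{k+1}\|_{L^2}\le\Big(1-\frac\rho L\Big)\|e_k\|_{L^2}+\frac GL\Big(\zeta^{k/2}+\frac{2b}n\Big).\tag{4}$$

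Since $1-\rho/L<\zeta$, this gives $\|e_k\|_{L^2}=O(\zeta^{k/2}+b/n)$. As $b=O(n^{2/3})$, we obtain $\mathbb E\|e_T\|^2=O(1/b)$.

We next show that

$$\|\mathbb Ee_T\|=O\big(b^{-(1+\nu)/2}+b/n\big)=O\big(n^{-\frac{1+\nu}{3+\nu}}\big).\tag{5}$$

For $\nu=0$ this follows from the preceding bound. For $\nu>0$, use

$$\|\nabla f(x^k)-\nabla^2f(x^*)e_k\|\le H\|e_k\|^{1+\nu}.$$

Taking expectations in the update and applying Lemma 2 yields

$$\|\mathbb Ee_{k+1}\|\le\Big(1-\frac\rho L\Big)\|\mathbb Ee_k\|+\frac HL\|e_k\|_{L^2}^{1+\nu}+\frac{2Gb}{Ln}.$$

The last two terms are $O(\zeta^{k(1+\nu)/2}+b/n)$. Since $1-\rho/L<\zeta\le\zeta^{(1+\nu)/2}$, summing the recursion proves (5).

*Averaging.* For a $b$-element set $B$, let

$$Y(B)=\mathbb E[e_T\mid\text{the block has elements }B]-\mathbb Ee_T.$$

Two blocks form a uniformly random pair $(B,B')$ of disjoint sets. Given these sets, their internal orders are independent. The covariance of the two outputs is therefore $\mathbb E\langle Y(B),Y(B')\rangle$.

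The disjointness graph on $b$-element subsets of $[n]$ has eigenvalues $(-1)^j\binom{n-b-j}{b-j}$ for $0\le j\le b$, where $j=0$ corresponds to constant functions [19]. Its averaging operator consequently has norm $b/(n-b)$ on mean-zero functions. Applying this to each coordinate gives

$$|\mathbb E\langle Y(B),Y(B')\rangle|\le\frac b{n-b}\,\mathbb E\|e_T\|^2.$$

Hence

$$\mathbb E\|\hat x-x^*\|^2\le\|\mathbb Ee_T\|^2+\Big(\frac1R+\frac b{n-b}\Big)\mathbb E\|e_T\|^2=O\big(n^{-\frac{2(1+\nu)}{3+\nu}}+n^{-1}\big).$$

Theorem 2 follows from the $L$-smoothness of $f$.

For Corollary 1, suppose the stated inequality held. Then (4) would hold, up to a constant, without the term $2b/n$. One run with $b=\Theta(n)$ would have error $O(1/n)$ on the instances of Theorem 1 with $\nu=0$. This is a contradiction. ∎

### B.4 Proof of Theorem 3

For the upper bound, run Algorithm 1 and then take $K-1$ full gradient steps.

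For the lower bound, use the parameters of Section B.2 with $\nu=0$, so that $A$ is constant. Fix $p=1/(2K)$ and a small constant $\lambda\le A/32$. We nest independent copies of (3) in the same space.

Write $E_i(x)=F_i(x)-\frac12\|x\|^2$, and let $E_i^1=E_i$. Given $E_i^k$, draw a new independent instance $E_i$ with minimizer $o$, and put

$$E_i^{k+1}(x)=E_i(x)+\lambda^2\,\psi\Big(\frac{4\|x-o\|}A\Big)\,E_i^k\Big(\frac{x-o}\lambda\Big).$$

Let $E^k$ denote the average, and let $F_i^k=\frac12\|x\|^2+E_i^k$, with average $F^k$. We prove the following by induction.

1. $E_i^k(0)=0$ and $\|\nabla E_i^k-\nabla E^k\|\le2C_1M$.
2. $\|\nabla^2E^k\|\le\varsigma$. On $\{\|x\|\ge2\}$, the function $E^k$ equals a linear function with gradient norm at most $2$.
3. The minimizer $o_k$ of $F^k$ has norm at most $2$.
4. Every $k$-pass algorithm has $\|\hat x-o_k\|\ge\lambda^{k-1}A/2$ with probability at least $1-kp$.

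The case $k=1$ follows from (3) and Lemma 3.

For property 1, the added term vanishes at the origin. The induction hypothesis gives $|E_i^k(y)-E^k(y)|\le2C_1M\|y\|$. The added term therefore increases the gradient deviation by $O(\lambda C_1M)$, which is at most $C_1M$ for small $\lambda$.

For property 2, the added term is supported in $\|x-o\|\le A/8$. On this ball $\chi=1$, so the average of the $E_i$ is linear.

- Where $\|x-o\|\le A/16$, the new Hessian is $\nabla^2E^k((x-o)/\lambda)$.
- On the remaining annulus, $\|(x-o)/\lambda\|\ge2$. There $E^k$ is linear, and the new Hessian has norm $O(\lambda/A)\le\varsigma$.

For property 3, on $\|x-o\|\le A/16$ we have

$$F^{k+1}(x)=\lambda^2F^k\big((x-o)/\lambda\big)+\text{const}.$$

Thus $o_{k+1}=o+\lambda o_k$, which has norm at most $2$.

For property 4, consider a modified run in which the first pass is answered by the new instance $F_i$ alone. By Lemma 3(c), with probability at least $1-p$ its first-pass queries avoid the support of the added term. The modified run then agrees with the true run.

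Now fix the new instance. Each later query can be answered with one query to the same component of $F^k$. The modified run is therefore a $k$-pass algorithm for $F^k$, with output $(\hat x-o)/\lambda$. The induction hypothesis and a union bound prove property 4.

Rescaling $F^K$ as in Section B.2 gives a problem in $\mathcal F_0$ with expected gap $\Omega(\lambda^{2K}n^{-2/3})$. ∎

### B.5 Proof of Theorem 4

*Upper bound.* Run projected SGD from $0$ on $b=\lfloor n^{2/3}\rfloor$ components drawn without replacement. Use step size $D/(G\sqrt b)$ and output the average of the query points.

Gradient deviations are at most $2G$, so Lemma 2 bounds the conditional bias by $4Gb/n$. Non-expansiveness of the projection gives the usual inequality

$$\frac1b\sum_{k<b}\langle g^k,x^k-x^*\rangle\le \frac{GD}{\sqrt b}.$$

By convexity and $\|x^k-x^*\|\le2D$,

$$\mathbb E[f(\hat x)-f^*]\le\frac{GD}{\sqrt b}+\frac{8GDb}n=O(GDn^{-1/3}).$$

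*Lower bound.* Use (3) with $M=n^{1/3}$ and $A=A_0$. On the ball of radius $2$, which contains $o$, we have $\|\nabla F_i\|\le C_2M$ for an absolute constant $C_2$. Set

$$f_i(x)=\frac{GD}{2C_2M}F_i(2x/D).$$

These functions have the stated Lipschitz and smoothness constants. Since $F$ is $\frac12$-strongly convex, Lemma 3(c) gives an expected gap of $\Omega(GD/M)$. ∎

## C Proofs of Results in Section 4

### C.1 Construction

We work on the unit ball and rescale at the end. Set

$$J=2\lceil4n^{3/4}\rceil,\qquad\gamma=n^{-2},\qquad\theta=n^{-4},\qquad\delta=n^{-10}.$$

For large $n$, we have $J\le n/2$.

A *word* is a sequence of distinct elements of $[n]$. We write $|\pi|$ for the length of a word $\pi$, and $\pi i$ for $\pi$ followed by $i$. A vector $v=(z,y)$ has coordinates $z_1,\dots,z_J$ and one coordinate $y_\pi$ for each nonempty word. Denote the corresponding basis vectors by $e_t$ and $e_\pi$, and put $y_\emptyset=0$ and $e_\emptyset=0$. Let $P_i$ be the projection onto the coordinates $y_\pi$ whose word contains $i$.

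Call $(t,\pi)$ *admissible for $i$* if either $(t,\pi)=(1,\emptyset)$, or

$$2\le t\le J,\qquad|\pi|\ge t-1,\qquad i\notin\pi.$$

Draw independent offsets $\alpha_{i,t,\pi}$ uniformly from $[0,\theta]$. Define the *pieces*

$$Q_{i,t,\pi}(v)=-z_t-\gamma t-y_{\pi i}+\tfrac12|y_\pi|+\alpha_{i,t,\pi},$$

and the functions

$$h_i(v)=\max_{(t,\pi)\text{ admissible for }i}Q_{i,t,\pi}(v)+\big(\|P_iv\|-\theta\big)_+.$$

Each piece is convex and $2$-Lipschitz, so $h_i$ is convex and $3$-Lipschitz.

We smooth $h_i$ by its Moreau envelope

$$\tilde h_i(v)=\min_{v'}\Big\{h_i(v')+\frac{\|v-v'\|^2}{2\delta}\Big\}.$$

This function is convex, $3$-Lipschitz and $\delta^{-1}$-smooth, and $|\tilde h_i-h_i|\le5\delta$. Its gradient at $v$ is a subgradient of $h_i$ at a point within distance $3\delta$ of $v$.

The components are $F_i(x)=\tilde h_i(U^\top x)$, with $U$ as in Lemma 1 and independent of the offsets. There are $e^{O(n\log n)}$ coordinates, so $d=e^{O(n\log n)}$ suffices.

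### C.2 What the algorithm observes

At query $q$, let $(t_q,\pi_q)$ index a maximizing piece, chosen by a fixed rule. Put $\sigma_q=\pi_qi_q$. The words $\sigma_q$ are distinct because their last entries are distinct. We use two events.

The first is the event of Lemma 1, applied conditionally on the offsets with $p=1/4$.

The second is that, at every query $q$, any two admissible pieces whose words lie in $\{\emptyset,\sigma_1,\dots,\sigma_{q-1}\}$ differ at $v_q$ by more than $20\delta$. There are at most $n^2$ such pieces. Conditional on $U$ and the offsets of the components already queried, the query is fixed and the offsets of $i_q$ are still independent and uniform. The probability of failure over all queries is therefore at most

$$n\cdot\frac{n^4}2\cdot\frac{40\delta}\theta=\frac{20}n.$$

For large $n$, both events hold with probability at least $1/2$. Assume from now on that they do.

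**Lemma 4.** *For every query $q$, we have $\pi_q\in\{\emptyset,\sigma_1,\dots,\sigma_{q-1}\}$ and*

$$g_q=\nabla\tilde h_{i_q}(v_q)=-\big(e_{t_q}+e_{\sigma_q}\pm\tfrac12e_{\pi_q}\big).\tag{6}$$

*Moreover, every $\bar v=(\bar z,\bar y)\in\operatorname{span}\{g_1,\dots,g_q\}$ satisfies*

$$\sum_{j\le q:\ |\sigma_j|\ge k}|\bar y_{\sigma_j}|\ \ge\ \frac12\sum_{t\ge k}|\bar z_t|\qquad\text{for all }k\ge1.\tag{7}$$

*Proof.* We first derive (7) from (6). Write $\bar v=-\sum_jc_jg_j$, and let $I=\{j\le q:|\sigma_j|\ge k\}$.

For $j\in I$, the coordinate $\bar y_{\sigma_j}$ equals $c_j$ plus the terms $\pm c_l/2$ with $\pi_l=\sigma_j$. Each such $l$ belongs to $I$ and occurs for only one $j$. Hence

$$\sum_{j\in I}|\bar y_{\sigma_j}|\ge\frac12\sum_{j\in I}|c_j|.$$

Also $\bar z_t=\sum_{j:t_j=t}c_j$, and admissibility gives $|\sigma_j|\ge t_j$. This proves (7).

Now assume the lemma for the queries before $q$, and write $i=i_q$ and $v=v_q$. The earlier words $\sigma_j$ contain only indices queried before step $q$, so none contains $i$. By Lemma 1, $v$ is within $\delta$ of some $\bar v\in\operatorname{span}\{g_j:j<q\}$. It follows that

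$$\|P_iv\|\le\delta,\qquad |y_\pi|\le\delta\quad\text{for all }\pi\notin\{\sigma_1,\dots,\sigma_{q-1}\}.\tag{8}$$

Consider an admissible piece $(t,\pi)$ with $t\ge2$ and $|y_\pi|\le\theta$. By (8), its value is at most $-z_t-\gamma t+2\theta$. We show that it lies well below the maximum.

- Suppose $|\bar z_{t-1}|+|\bar z_t|<\gamma/2$. Any admissible piece at level $t-1$ has value at least $-z_{t-1}-\gamma(t-1)-\delta$. This is larger by at least $\gamma/2-3\theta$.
- Otherwise, (7) gives an earlier word $\sigma_j$ with $|\sigma_j|\ge t-1$ and $|\bar y_{\sigma_j}|\ge\gamma/(4n)$. The piece $(t,\sigma_j)$ is admissible for $i$, and it is larger by at least $\gamma/(8n)-3\theta$.

Both margins exceed $20\delta$ for large $n$.

Every remaining piece is $(1,\emptyset)$ or has $|y_\pi|>\theta$. By (8), its word lies in $\{\emptyset,\sigma_1,\dots,\sigma_{q-1}\}$. This proves the assertion about $\pi_q$. With the second event, it also shows that the maximizing piece exceeds all others by more than $20\delta$.

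On the ball of radius $4\delta$ about $v$, this piece stays maximal and is affine. The penalty $(\|P_i\cdot\|-\theta)_+$ vanishes on the same ball, by (8). Thus $\nabla\tilde h_i(v)$ is the gradient of the maximizing piece, which is (6). ∎

### C.3 Proof of Theorem 5

Let $h=\frac1n\sum_ih_i$. At the unit vector with $z_t=J^{-1/2}$ for all $t$ and $y=0$, every $h_i$ is at most $-J^{-1/2}$. Therefore

$$\min_{\|v\|\le1}h(v)\le-J^{-1/2}.\tag{9}$$

Let $v=(z,y)=U^\top\hat x$ and $z_{\min}=\min_{t>J/2}z_t$. Since $\|v\|\le1$, we have $z_{\min}\le\sqrt{2/J}$. Choose $\bar v\in\operatorname{span}\{g_1,\dots,g_n\}$ with $\|v-\bar v\|\le\delta$.

For each $i$, only one of the words $\sigma_q$ ends in $i$. So at each level $t>J/2$ there is an admissible $(t,\pi)$ with $\bar y_{\pi i}=0$. Consequently,

$$h(v)\ge-z_{\min}+\frac1n\sum_{i=1}^n\|P_i\bar v\|-O(1/n).\tag{10}$$

*Case 1: $z_{\min}\le1/(2\sqrt J)$.* By (9) and (10), the gap is at least $1/(2\sqrt J)-O(1/n)$.

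*Case 2: $z_{\min}>1/(2\sqrt J)$.* Then $\sum_{t>J/2}|\bar z_t|\ge\sqrt J/5$. By (7), the coordinates of $\bar y$ on words longer than $J/2$ have absolute sum at least $\sqrt J/10$. At most $n$ of them are nonzero, so their Euclidean norm is at least $\sqrt{J/n}/10$.

The operator $\sum_iP_i$ multiplies the coordinate $y_\pi$ by $|\pi|$. Hence

$$\frac1n\sum_i\|P_i\bar v\|\ \ge\ \frac1n\Big\|\sum_iP_i\bar v\Big\|\ \ge\ \frac1n\cdot\frac J2\cdot\frac{\sqrt{J/n}}{10}\ \ge\ \frac3{\sqrt J},$$

where the last step uses $J^2\ge64n^{3/2}$. By (9) and (10), the gap is at least $(4-\sqrt2)/\sqrt J-O(1/n)$.

Smoothing changes the gap by at most $10\delta$. So, with probability at least $1/2$, the output has gap at least $1/(3\sqrt J)$ for the average of the $F_i$.

Finally, set $f_i(x)=\frac{GD}3F_i(x/D)$. These functions are convex, $G$-Lipschitz and $(n^{10}G/D)$-smooth. The expected gap is at least

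$$\frac{GD}{18\sqrt J}=\Omega(GDn^{-3/8}).\qquad∎$$

### C.4 Proof of Corollary 2

Let $c\le1$ be the constant of Theorem 5, and take $D=cG/(\rho n^{3/8})$. Add the known function $\frac\rho2\|x\|^2$ to every component. This gives the algorithm no additional information. The new components are $\rho$-strongly convex and $2G$-Lipschitz on $\mathcal X$.

The gap changes by at most $\rho D^2/2$. Its expectation is therefore at least

$$cGDn^{-3/8}-\frac{\rho D^2}2=\frac{c^2G^2}{2\rho n^{3/4}}.\qquad∎$$
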